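# The exact deterministic complexity of resolvent splitting with a prescribed schedule, with applications to image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study families of inclusions $0\in K_iw+B_i(C_iw)$ in real Hilbert spaces. The linear operators $C_i,K_i$ are known. The maximal monotone operators or subdifferentials $B_i$ are accessed through their resolvents, according to a prescribed schedule and with step sizes in prescribed intervals. We assume that the linear data are nondegenerate and have no discrete part; the latter holds for scalar coefficients in infinite dimensions and for convolutions on an infinite lattice. For errors measured by a squared Hilbertian seminorm plus Bregman gaps, we determine the exact minimax error of deterministic methods after any number of rounds. An explicit method, with parameters fixed in advance, comes arbitrarily close to this value. It uses inertia only for subdifferentials whose step sizes are restricted. For ill-posed deconvolution on the lattice, with blur $D$, a solution of norm at most $R$ and unrestricted step sizes, the minimax value of $\|D(\hat w-w)\|$ after $N$ resolvents is $\|D\|R/(2N+1)$, for convex and for maximal monotone regularizers alike.

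**Keywords** Image restoration · Douglas–Rachford splitting · Inertial method · Oracle complexity · Maximal monotone operator

## 1 Introduction

Splitting methods solve a monotone inclusion by evaluating the resolvents of its parts separately. Inertial terms are often added in the hope of saving evaluations. Izuchukwu et al. (2023) established weak convergence of an inertial Krasnosel'skiĭ–Mann method for countable families of nonexpansive mappings and applied it to Douglas–Rachford splitting. They reported gains over other inertial methods on a complementarity problem and on image deblurring. In both problems one of the two operators is affine and known, and in the first the step size is also adjusted during the run.

A convergence theorem does not say how large such gains can be. An experiment does not say whether some other combination of inertia, step sizes and preconditioning would do better.

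**Question:** Given the known linear part of a splitting problem, what is the smallest error that can be guaranteed after $N$ rounds of resolvent evaluations, and when is inertia needed to reach it?

We study this question for the problem

$$\text{find } w\in X \text{ such that } 0\in K_iw+B_i(C_iw)\ \text{ for every } i, \tag{1.1}$$

where $i$ ranges over a countable set and $C_i,K_i$ are known bounded linear operators. A schedule prescribes which $B_i$ are evaluated in each round. Methods are deterministic and otherwise arbitrary. The error is a squared Hilbertian seminorm, to which Bregman gaps may be added. All lower bounds below require Assumption 4.1: the linear data are nondegenerate and have no discrete part.

- We find the exact minimax error for every schedule, and a method that comes arbitrarily close to it (Theorem 4.8). For scalar coefficients and closed step size intervals, the value is that of a semidefinite program.
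- In this method, inertia has a single function: it lets a subdifferential be used with an effective step size outside the permitted interval. If all step sizes are permitted, subdifferentials are exactly as hard as maximal monotone operators for seminorm errors (Corollary 4.9).
- Consider $0\in D^*(Dw-b)+Bw$ with $\|w\|\le R$, where $D$ is a lattice convolution that is not bounded below and $L=\|D\|^2>0$. The minimax value of $\|D(\hat w-w)\|^2/(LR^2)$ is given by the following table (Corollary 5.2). Here $\theta_0=0$ and $\theta_k=(1+\sqrt{1+4\theta_{k-1}^2})/2$, so that $\theta_N\sim N/2$.

| Step sizes | $B$ maximal monotone | $B$ a subdifferential |
|---|---|---|
| largest permitted step $\gamma\le 2/L$ | $1/(1+4\gamma LN)$ | $1/(1+4\gamma L\theta_N^2)$ |
| unrestricted | $1/(2N+1)^2$ | $1/(2N+1)^2$ |

- For a known bounded strongly monotone linear operator, symmetric or not, no method has a better worst-case linear rate than the best-tuned Peaceman–Rachford method (Corollary 5.3).

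Section 2 discusses earlier work, and Section 3 fixes the model. The method and the main theorem are in Section 4. Section 5 derives closed formulas, Section 6 applies them to the two test problems mentioned above, and Section 7 lists what remains open.

## 2 Relation with existing results

Write $J_{\gamma B}=(I+\gamma B)^{-1}$. The inertial Douglas–Rachford iteration of Izuchukwu et al. (2023) for $0\in Ax+Bx$ is

$$y_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_n(2J_{\gamma_nA}-I)(2J_{\gamma_nB}-I)y_n. \tag{2.1}$$

Their convergence proof concerns a constant step size. Our lower bounds for a known operator $A$ cover (2.1) with every deterministic choice of $\vartheta_n,\alpha_n,\gamma_n$, including adaptive choices.

Contraction factors for the non-inertial method go back to Lions and Mercier (1979). Tight factors for it and its variants were obtained by Giselsson and Boyd (2017), Ryu et al. (2020) and Briceño-Arias et al. (2026). Those results concern specified iterations.

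Exact lower bounds for whole classes of methods are known for several individual problems:

- linear equations (Nemirovsky 1992), where the factor $1/(2N+1)$ already occurs;
- smooth convex minimization (Kim and Fessler 2016; Drori 2017);
- smooth strongly convex minimization (Drori and Taylor 2022; Taylor and Drori 2023);
- fixed point problems (Park and Ryu 2022);
- proximal and composite minimization (Jang et al. 2023; Upadhyaya et al. 2026).

Each of these rests on a construction specific to its problem, and Jang et al. (2023) found their method by solving a nonconvex design problem. Lessard and Seiler (2020) and Scherer and Ebenbauer (2021) use matrix inequalities to design stationary linear methods with good certified rates. That approach does not by itself bound nonlinear or adaptive methods.

To the best of our knowledge, Theorem 4.8 is the first exact result that allows any number of operators, any prescribed schedule and general known linear couplings. It recovers the exact bounds for constant-step proximal minimization and for the distance to the minimizer of a smooth strongly convex function. Corollary 5.4 extends the optimal composite rate of Upadhyaya et al. (2026) from subdifferentials to all maximal monotone operators. Our error criterion does not include fixed point residuals or the composite objective at a single point, so the known results for those criteria are not special cases.

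Several ingredients are borrowed. The correction direction in our method is that of He (1994) and Solodov and Tseng (1996). The quadratic form is updated as in set-membership estimation (Bertsekas and Rhodes 1971). The inertial step follows Nesterov (1983) and Güler (1992), and acceleration by varying step sizes appears in Chambolle and Pock (2011) and Davis and Yin (2017). The lower bound uses a resisting oracle (Nemirovsky and Yudin 1983), convex interpolation (Taylor et al. 2017), and a duality argument in the spirit of optimal recovery (Melkman and Micchelli 1979). Grimmer et al. (2024) also extend observed data to a hard instance.

## 3 Preliminaries

All spaces are real Hilbert spaces. Every monotone set extends to a maximal monotone operator, whose resolvents are defined everywhere. For a proper lower semicontinuous convex function $g$, the statements $p\in\partial g(x)$, $x\in\partial g^*(p)$ and $g(x)+g^*(p)=\langle x,p\rangle$ are equivalent. See Bauschke and Combettes (2017). We identify a bounded quadratic form with its self-adjoint operator, and set $0\cdot\infty=0$.

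**Definition 3.1** Let $C_i,K_i:X\to H_i$ and $E:X\to Y$ be bounded linear operators. Each index $i$ has a nonempty interval $\Gamma_i\subset(0,\infty)$, possibly a single point, and one of two types:

- *type M*: $B_i$ is an arbitrary maximal monotone operator on $H_i$;
- *type C*: $B_i=\partial g_i$ for an arbitrary proper lower semicontinuous convex function $g_i$.

A *schedule* is a list $I_1,\dots,I_N$ of nonempty finite index sets, with union $\mathcal I$. In round $k$, a *method* chooses $(\gamma_i,y_i)\in\Gamma_i\times H_i$ for all $i\in I_k$. It then receives $x_i=J_{\gamma_iB_i}y_i$, and for type C also $g_i(x_i)$. After round $N$ it returns $\hat w\in X$ and points $\hat x_i\in H_i$. All these choices are arbitrary deterministic functions of the earlier answers.

Fix $R>0$ and weights $\omega_i\ge0$ that vanish unless $i\in\mathcal I$ is of type C. The error with respect to a solution $w$ of (1.1) is

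$$\|E(\hat w-w)\|^2+\sum_i\omega_i\Delta_i(\hat x_i),\qquad \Delta_i(x)=g_i(x)-g_i(C_iw)+\langle K_iw,x-C_iw\rangle. \tag{3.1}$$

The *minimax error* $\mathcal E_N$ is the infimum, over methods, of the supremum of (3.1) over all families $(B_i)$ and all solutions $w$ with $\|w\|\le R$.

Constant terms and a nonzero starting point can be absorbed into the $B_i$. A finite sum $0\in\sum_iL_i^*B_i(L_ix)$ has the form (1.1) with $X=\{(x,(p_i)):\sum_iL_i^*p_i=0\}$, $C_iw=L_ix$ and $K_iw=-p_i$.

Forward steps correspond to singleton intervals. A nonexpansive mapping has the form $2J_B-I$, and a $\gamma$-cocoercive operator has the form $(I-J_{\gamma B})/\gamma$. The latter is the gradient of a convex function exactly when $B$ is a subdifferential.

**Lemma 3.2** (Fan 1953) *Let $\mathcal K\subset\mathbb R^n$ be nonempty, compact and convex, and let $\mathcal F$ be a nonempty family of linear functions on $\mathcal K$. Suppose that every convex combination of two members of $\mathcal F$ is bounded below on $\mathcal K$ by a member of $\mathcal F$. Then $\inf_{f\in\mathcal F}\max_{\mathcal K}f=\max_{\mathcal K}\inf_{f\in\mathcal F}f$.*

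The next lemma is a real version of known facts on joint essential numerical ranges (Li and Poon 2009; Müller and Tomilov 2018).

**Lemma 3.3** *Let $\Phi:X\to\mathbb R^d$ be a list of bounded quadratic forms on $X\neq\{0\}$ that includes $\|u\|^2$. Suppose that*

$$\text{for every } u\in X \text{ there is a sequence } u^n\rightharpoonup0 \text{ with } \Phi(u^n)\to\Phi(u). \tag{3.2}$$

*Then $\mathcal C=\overline{\Phi(X)}$ is a convex cone, and its relative interior satisfies $\operatorname{ri}\mathcal C\subset\Phi(Z)$ for every closed subspace $Z$ of finite codimension.*

*Proof* With $u^n$ as in (3.2), we have $\Phi(v+u^n)\to\Phi(v)+\Phi(u)$. Hence the cone $\mathcal C$ is convex. The projections of $u^n$ onto $Z^\perp$ tend to zero, so $\Phi(Z)$ is dense in $\mathcal C$.

Let $\phi\in\operatorname{ri}\mathcal C$. A linear functional that is nonnegative on $\mathcal C$ and vanishes at $\phi$ must vanish on $\mathcal C$; in particular, $\phi\ne0$. The vertices of a small simplex centred at $\phi$ and orthogonal to $\phi$ give a basis $\phi_1,\dots,\phi_r\in\mathcal C$ of $\operatorname{span}\mathcal C$ in which $\phi$ has positive coordinates.

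By density, we can choose successively $v_1,\dots,v_r\in Z$, mutually orthogonal for all the forms, with $\Phi(v_j)$ arbitrarily close to $\phi_j$. Then $\phi=\sum_jc_j\Phi(v_j)$ with $c_j>0$, so $\phi=\Phi(\sum_j\sqrt{c_j}\,v_j)$. □

**Definition 3.4** A *record* of type M is a finite monotone set of pairs $(x_l,p_l)$. A record of type C is a finite set of triples $(x_l,p_l,g_l)$ with $g_j\ge g_l+\langle p_l,x_j-x_l\rangle$ for all $j,l$. Their *margins* at $(\xi,\pi)$ are, respectively,

$$m(\xi,\pi)=\min_l\langle x_l-\xi,p_l-\pi\rangle,$$

$$m(\xi,\pi)=\min_l\{g_l+\langle\pi,\xi-x_l\rangle\}-\max_l\{g_l+\langle p_l,\xi-x_l\rangle\}.$$

The empty record has margin $+\infty$.

If $a$ and $b$ are orthogonal to $\xi$, $\pi$ and all vectors of the record, then for both types

$$m(\xi+a,\pi-b)=m(\xi,\pi)-\langle a,b\rangle. \tag{3.3}$$

## 4 Main results

Put

$$S_i(u)=\langle C_iu,K_iu\rangle,\qquad \Theta_t(a,b)=\frac{\|a+tb\|^2}{4t}\quad(t>0).$$

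From now on, $\Phi(u)$ lists $\|u\|^2$, $\|Eu\|^2$, and $\|C_iu\|^2,\|K_iu\|^2,S_i(u)$ for $i\in\mathcal I$.

**Assumption 4.1**

(a) (*Nondegeneracy.*) For each $i\in\mathcal I$, we have $C_i\ne0$, and $C_i\ne tK_i$ for every $t$ in the closure of $\Gamma_i$.

(b) (*No discrete part.*) The list $\Phi$ satisfies (3.2).

**Remark 4.2** If $C_i=tK_i$ with $t\in\Gamma_i$, then $J_{tB_i}0=C_iw$, so one evaluation reveals $C_iw$ exactly. This is the reason for (a).

Condition (b) holds if $\Phi$ is invariant under an isometry whose powers tend weakly to zero. This covers scalar coefficients acting on copies of an infinite-dimensional space, and translation-invariant data on $\mathbb Z^n$ or $\mathbb R^n$. Only the lower bound uses Assumption 4.1.

For each $i\in\mathcal I$ we use weights $\lambda_k^i\ge0$, which vanish when $i\notin I_k$, and *effective step sizes* $t_k^i>0$. Let $\Lambda_k^i=\sum_{j\le k}\lambda_j^i$. These parameters are *admissible* if, whenever $\lambda_k^i>0$, there is $\gamma_k^i\in\Gamma_i$ such that

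$$t_k^i=\gamma_k^i\quad\text{(type M)},\qquad\qquad \lambda_k^i\max\Big\{\frac{t_k^i}{\gamma_k^i},\frac{\gamma_k^i}{t_k^i}\Big\}\le\Lambda_k^i\quad\text{(type C)}. \tag{4.1}$$

For $\nu>0$, define $Q_k(u)=\nu\|u\|^2+\sum_i\Lambda_k^iS_i(u)$. Consider the conditions

$$\sum_i\lambda_k^i\,\Theta_{t_k^i}(C_iu,K_iu)\le Q_k(u)\qquad(u\in X,\ 1\le k\le N), \tag{4.2}$$

$$\|Eu\|^2\le Q_N(u)\quad(u\in X),\qquad \omega_i\le\Lambda_N^i\quad(i\in\mathcal I). \tag{4.3}$$

An equivalent form of (4.2) is

$$\sum_i\frac{\lambda_k^i}{4t_k^i}\|C_iu-t_k^iK_iu\|^2\le Q_{k-1}(u). \tag{4.4}$$

Let $v_N$ be the infimum of all $\nu>0$ for which some admissible parameters satisfy (4.2) and (4.3). It is finite because all the forms are bounded.

**Algorithm 4.3** *Take admissible parameters satisfying (4.2). Start with $z_0=0$, and with $\bar x_i=\bar p_i=0$ for type C. In round $k$, perform Steps 1 and 2 for each $i$ with $\lambda_k^i>0$, where the indices on $\lambda,\Lambda,t,\gamma$ are omitted. Then perform Step 3.*

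*Step 1. Put $y_i=(C_i-tK_i)z_{k-1}$. For type M, let $x_i=J_{\gamma B_i}y_i$. For type C, let*

$$\begin{cases}x_i=\tilde x_i+\big(\frac t\gamma-1\big)(\tilde x_i-\bar x_i),\quad \tilde x_i=J_{\gamma B_i}\big(\bar x_i+\frac\gamma t(y_i-\bar x_i)\big),&t\ge\gamma,\\[1mm] x_i=J_{\gamma B_i}\big(y_i+(\gamma-t)\bar p_i\big),&t<\gamma.\end{cases} \tag{4.5}$$

*Step 2. Put $p_i=(y_i-x_i)/t$ and $r_i=C_iz_{k-1}-x_i$. For type C, replace $(\bar x_i,\bar p_i)$ by $(1-\lambda/\Lambda)(\bar x_i,\bar p_i)+(\lambda/\Lambda)(x_i,p_i)$.*

*Step 3. Let $z_k$ solve*

$$Q_k(z_{k-1}-z_k)=\sum_i\frac{\lambda_k^i}{2t_k^i}(C_i+t_k^iK_i)^*r_i, \tag{4.6}$$

*where $Q_k$ acts as an operator.*

By (4.2), the right side of (4.6) is orthogonal to $\ker Q_k$. So (4.6) is solvable whenever $Q_k$ has closed range. Formula (4.5) is an inertial extrapolation, in the primal variable if $t>\gamma$ and in the dual variable if $t<\gamma$.

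Fix a solution $w$. For type C, put

$$\Delta_i^*(p)=g_i^*(p)-g_i^*(-K_iw)-\langle C_iw,p+K_iw\rangle,$$

and let $G_k^i=\Lambda_k^i\big(\Delta_i(\bar x_i)+\Delta_i^*(\bar p_i)\big)$, evaluated after round $k$. For type M, let $G_k^i=0$. The functions $\Delta_i$ and $\Delta_i^*$ are convex and nonnegative.

**Lemma 4.4** *If $\lambda_k^i>0$, then $G_k^i\le G_{k-1}^i+\lambda_k^i\langle x_i-C_iw,\,p_i+K_iw\rangle$.*

*Proof* For type M this is monotonicity. For type C, omit the indices, write $\Pi$ for the inner product in the statement, and put $\tau=\lambda/\Lambda$. Let $\bar x,\bar p$ be the old averages and $\bar x',\bar p'$ the new ones.

Suppose $t\ge\gamma$, and put $\kappa=\gamma/t$. Then $\tau\le\kappa\le1$ by (4.1). At the first positive weight $\tau=\kappa=1$, so the old averages play no role. Afterwards their gaps are finite by induction.

From (4.5), $\tilde x=\bar x+\kappa(x-\bar x)$ and $p\in\partial g(\tilde x)$. The Fenchel equality and the subgradient inequality give

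$$\begin{aligned}\Pi&=\langle\tilde x-Cw,p+Kw\rangle+(\kappa^{-1}-1)\langle\tilde x-\bar x,p+Kw\rangle\\&\ge\Delta(\tilde x)+\Delta^*(p)+(\kappa^{-1}-1)\big(\Delta(\tilde x)-\Delta(\bar x)\big).\end{aligned}$$

Also $\bar x'=(1-\tau/\kappa)\bar x+(\tau/\kappa)\tilde x$ and $\bar p'=(1-\tau)\bar p+\tau p$. By convexity,

$$\Delta(\bar x')+\Delta^*(\bar p')\le(1-\tau)\big(\Delta(\bar x)+\Delta^*(\bar p)\big)+\tau\Pi .$$

Multiplying by $\Lambda$ proves the claim.

If $t<\gamma$, put $\kappa=t/\gamma$. Then $\bar p+\kappa(p-\bar p)\in\partial g(x)$, and the same argument applies with $g$ and $g^*$ interchanged. □

**Lemma 4.5** *The iterates of Algorithm 4.3 satisfy $Q_N(z_N-w)+\sum_iG_N^i\le Q_0(w)$.*

*Proof* Fix $k$, omit the indices on $\lambda$ and $t$, and put $e=z_{k-1}-w$ and $M_i=C_i+tK_i$. We have $x_i-C_iw=C_ie-r_i$ and $p_i+K_iw=r_i/t-K_ie$. Therefore

$$Q_{k-1}(e)-\sum_i\lambda\langle x_i-C_iw,p_i+K_iw\rangle=\psi(e),$$

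where

$$\psi(u)=Q_k(u)-\sum_i\frac\lambda t\langle M_iu,r_i\rangle+\sum_i\frac\lambda t\|r_i\|^2 .$$

By (4.2), $\psi(u)\ge\sum_i\frac{\lambda}{4t}\|M_iu-2r_i\|^2\ge0$. By (4.6), $z_{k-1}-z_k$ is a critical point of $\psi$. Hence

$$\psi(e)=Q_k(z_k-w)+\psi(z_{k-1}-z_k)\ge Q_k(z_k-w).$$

Together with Lemma 4.4, this shows that $Q_k(z_k-w)+\sum_iG_k^i$ is nonincreasing in $k$. □

This proof remains valid if the initial form $\nu\|u\|^2$ is replaced by any bounded nonnegative form.

We turn to the lower bound. For $u_1,\dots,u_{N+1}\in X$, define

$$\rho_k^i(t)=\Theta_t(C_iu_k,K_iu_k)-\sum_{j=k}^{N+1}S_i(u_j),\qquad d_i=\inf\sum_{k=1}^N\lambda_k^i\rho_k^i(t_k^i).$$

The infimum is over the admissible parameters of index $i$ with $\Lambda_N^i=1$. It is finite since $\Theta_t\ge0$.

The numbers $\rho_k^i(t)$ and $e_{N+1}=\|Eu_{N+1}\|^2$ are linear functions of $\phi=(\Phi(u_1),\dots,\Phi(u_{N+1}))$. We regard them as functions on $\mathcal C^{N+1}$. Each $d_i$ is then concave and positively homogeneous.

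**Lemma 4.6** *Let Assumption 4.1 hold and let $0<\delta<1$. There are $\phi_1,\dots,\phi_{N+1}\in\operatorname{ri}\mathcal C$, whose squared-norm coordinates have sum at most $1$, such that*

$$d_i\ge0\quad(i\in\mathcal I),\qquad e_{N+1}+\sum_i\omega_id_i\ge(1-\delta)v_N. \tag{4.7}$$

*Proof* Let $\mathcal K\subset\mathcal C^{N+1}$ be the set on which the squared-norm coordinates have sum at most $1$. It is compact, and it is convex by Lemma 3.3. For admissible parameters $P$ with $\Lambda_N^i\ge\omega_i$, put

$$f_P=e_{N+1}+\sum_{i,k}\lambda_k^i\rho_k^i(t_k^i).$$

Collecting the terms that contain each $u_k$, we see that (4.2) and (4.3) hold exactly when $f_P\le\nu\sum_k\|u_k\|^2$ for all $u_1,\dots,u_{N+1}$. Thus $v_N=\inf_P\max_{\mathcal K}f_P$.

Given $P,P'$ and $s\in[0,1]$, define $\lambda''=s\lambda+(1-s)\lambda'$ entrywise. Where $\lambda''>0$, average the logarithms of the effective steps, and of the actual steps, with weights $s\lambda/\lambda''$ and $(1-s)\lambda'/\lambda''$. The function $\max\{t/\gamma,\gamma/t\}$ is convex in $(\log t,\log\gamma)$, so the resulting parameters $P''$ are admissible. The function $\Theta_t$ is convex in $\log t$, so $f_{P''}\le sf_P+(1-s)f_{P'}$ on $\mathcal K$.

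Lemma 3.2 now gives $\phi^*\in\mathcal K$ with $\inf_Pf_P(\phi^*)=v_N$. The weights of each index can be scaled independently. Hence at $\phi^*$ all $d_i$ are nonnegative and $e_{N+1}+\sum_i\omega_id_i=v_N$.

It remains to find $\phi^0\in\mathcal K\cap(\operatorname{ri}\mathcal C)^{N+1}$ at which all $d_i\ge0$. By concavity, $(1-\delta)\phi^*+\delta\phi^0$ then has the required properties.

Choose a unit vector $u$ with $\Phi(u)\in\operatorname{ri}\mathcal C$, and put $\phi_k^0=\varepsilon^k\Phi(u)$ with $0<\varepsilon\le1/2$. Fix $i$, and let $a=C_iu$ and $b=K_iu$. Then

$$\rho_k^i(t)\ge\varepsilon^k\Big(\frac{\|a-tb\|^2}{4t}-2\varepsilon\max\{\langle a,b\rangle,0\}\Big).$$

The infimum over $t$ of the first term in parentheses is $(\|a\|\|b\|-\langle a,b\rangle)/2$. So $d_i\ge0$ for all small $\varepsilon$, except possibly when $a=t_0b\ne0$ for some $t_0>0$.

In that case the nonnegative form $\|(C_i-t_0K_i)\,\cdot\,\|^2$ vanishes at a point of $\operatorname{ri}\mathcal C$. Hence $C_i=t_0K_i$, and $t_0$ lies outside the closure of $\Gamma_i$. By (4.1), there are a neighbourhood $U$ of $t_0$ and a constant $M$ such that $t_k\in U$ implies $\lambda_k\le M\Lambda_{k-1}$. By induction,

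$$\Lambda_k\le(1+M)^k\sum_{j\le k,\ t_j\notin U}\lambda_j .$$

Put $\Sigma=\sum_{t_j\notin U}\lambda_j\varepsilon^j$. For small $\varepsilon$, the terms $\lambda_k\rho_k^i(t_k)$ with $t_k\notin U$ add up to at least $c\Sigma$, where $c>0$ depends on neither $\varepsilon$ nor the parameters. Each remaining term is at least $-2\varepsilon\langle a,b\rangle(1+M)^N\Sigma$. So again $d_i\ge0$ for all small $\varepsilon$. Since $\mathcal I$ is finite, one $\varepsilon$ serves for every index. □

The next lemma answers a single query. The restriction on $\tau$ that it produces is the admissibility condition (4.1).

**Lemma 4.7** *Let a finite-dimensional subspace $F$ contain $\xi,\pi,y$ and all vectors of a record, whose margin at $(\xi,\pi)$ is $m$. Let $\gamma>0$ and $a,b\perp F$, with $a\ne0$. Then the record can be enlarged by an entry with $x+\gamma p=y$, so that the margin $m'$ of the enlarged record at $(\xi+a,\pi-b)$ satisfies*

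$$m'+\langle a,b\rangle\ge(1-\tau)m+\tau\Theta_t(a,b) \tag{4.8}$$

*for some $t>0$ and $0\le\tau\le\min\{t/\gamma,\gamma/t\}$. For type M we can take $t=\gamma$, and for an empty record $\tau=1$.*

*Proof* Replace $x_l,p_l,g_l,y$ by $x_l-\xi$, $p_l-\pi$, $g_l-\langle\pi,x_l\rangle$ and $y-\xi-\gamma\pi$. This reduces the lemma to the case $\xi=\pi=0$.

*Type M.* Let $\sigma=\min\{m,\Theta_\gamma(a,b)\}$. Choose a multiple $n$ of $a$ with $\|n\|^2=\|a+\gamma b\|^2-4\gamma\sigma$. Define an auxiliary pair by

$$x_0+\gamma p_0=n,\qquad x_0-\gamma p_0=a+\gamma b .$$

Then $x_0,p_0\perp F$ and $\langle x_0,p_0\rangle=-\sigma$. Thus $\langle x_l-x_0,p_l-p_0\rangle\ge m-\sigma\ge0$ for every $l$.

Extend the record together with $(x_0,p_0)$ to a maximal monotone operator, and take $(x,p)$ in its graph with $x+\gamma p=y$. Only $(x,p)$ is added to the record. The identity $4\gamma\langle u,v\rangle=\|u+\gamma v\|^2-\|u-\gamma v\|^2$ gives

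$$\langle x-a,p+b\rangle-\langle x-x_0,p-p_0\rangle=\frac{\|y-(a-\gamma b)\|^2-\|y-n\|^2}{4\gamma}=\sigma-\langle a,b\rangle .$$

Together with (3.3), this yields $m'+\langle a,b\rangle\ge\sigma$. This is (4.8) with $t=\gamma$ and $\tau\in\{0,1\}$.

*Type C, with $\|a\|\ge\gamma\|b\|$.* Let $\alpha=\min_lg_l$ and $\beta=\max_l(g_l-\langle p_l,x_l\rangle)$, so that $m=\alpha-\beta$. For an empty record take $\alpha=\infty$ and $\beta=0$. Put $\kappa_0=\gamma\|b\|/\|a\|$. For $\kappa\in[\kappa_0,1]$, to be chosen below, define

$$\eta=\frac12\Big(\frac\kappa\gamma a+b\Big),\qquad \zeta=\gamma\langle\eta,\eta-b\rangle=\frac{\kappa^2\|a\|^2-\gamma^2\|b\|^2}{4\gamma}\ge0,\qquad c=\min\{m,\langle\eta,a\rangle\},$$

$$h(v)=\max\Big\{\beta+c-\langle\eta,v\rangle,\ \max_l\big[g_l+\langle p_l,v-x_l\rangle\big]\Big\}.$$

Since $\eta\perp F$ and $\beta+c\le\alpha$, we have $h(x_l)=g_l$ and $p_l\in\partial h(x_l)$. Also $h(a)\le\beta$. We may therefore add the entry $(x,p,h(x))$, where $x=J_{\gamma\partial h}y$ and $p=(y-x)/\gamma$.

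The vector $p$ is a convex combination of $-\eta$ and the $p_l$. So $x\in s\gamma\eta+F$ for some $s\in[0,1]$, and

$$h(x)+\langle b,x\rangle\ge\beta+c-s\zeta\ge\beta+c-\zeta .$$

The old entries satisfy $g_l+\langle b,x_l\rangle\ge\alpha\ge\beta+c-\zeta$. The affine function of each entry, old or new, is at most $h(a)\le\beta$ at $a$. Hence

$$m'+\langle a,b\rangle\ge c-\zeta .$$

For $\kappa>0$, expansion gives $\langle\eta,a\rangle=\Theta_{\gamma/\kappa}(a,b)+\zeta/\kappa$. We choose $\kappa$ by the first case that applies.

1. If $\langle\eta,a\rangle\le m$ at $\kappa=1$, this choice gives $c-\zeta=\Theta_\gamma(a,b)$. Take $\tau=1$ and $t=\gamma$.
2. If $\langle\eta,a\rangle\ge m$ at $\kappa=\kappa_0$, this choice gives $c-\zeta=m$. Take $\tau=0$.
3. Otherwise $\langle\eta,a\rangle=m$ for some $\kappa\in(\kappa_0,1)$. Then $c-\zeta=(1-\kappa)m+\kappa\Theta_{\gamma/\kappa}(a,b)$. Take $\tau=\kappa$ and $t=\gamma/\kappa$.

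*Type C, with $\|a\|<\gamma\|b\|$.* The triples $(p_l,x_l,\langle p_l,x_l\rangle-g_l)$ form the conjugate record. Its margin at any point $(p,x)$ equals the original margin at $(x,p)$. Apply the previous case to it, with $(\gamma,y,a,b)$ replaced by $(1/\gamma,y/\gamma,-b,-a)$, and conjugate back. Since $\Theta_{1/t}(-b,-a)=\Theta_t(a,b)$, we obtain (4.8). □

**Theorem 4.8** *Let Assumption 4.1 hold. For every prescribed schedule, the minimax error of deterministic methods in Definition 3.1 is*

$$\mathcal E_N=v_NR^2 .$$

*For each $\nu>v_N$, Algorithm 4.3, with parameters independent of the $B_i$ and of $R$, has error at most $\nu\|w\|^2$.*

*Proof* Let $\nu>v_N$. Choose admissible parameters that satisfy (4.2) and (4.3) for some $\nu'<\nu$, and use them with $\nu$. Then $Q_k\ge(\nu-\nu')I$, so the algorithm is well defined. Return $\hat w=z_N$ and $\hat x_i=\bar x_i$. By Lemma 4.5 and (4.3), the error is at most $\nu\|w\|^2$.

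For the lower bound, fix a method. Take the points $\phi_k$ of Lemma 4.6 and multiply them by $R^2$. We answer the queries first and define the operators afterwards.

*The answers.* We construct $u_1,\dots,u_{N+1}$ and write $w_k=\sum_{j\le k}u_j$. Suppose that the queries of round $k$ have been announced. For $i\in\mathcal I$, let $F_i\subset H_i$ be spanned by all queries and answers of index $i$ so far, together with $C_iu_j$ and $K_iu_j$ for $j<k$. By Lemma 3.3, there is $u_k$ with

$$\Phi(u_k)=\phi_k,\qquad u_k\perp u_j\ \ (j<k),\qquad C_iu_k,\,K_iu_k\perp F_i\ \ (i\in\mathcal I). \tag{4.9}$$

We have $C_iu_k\ne0$, because $C_i\ne0$ and $\phi_k\in\operatorname{ri}\mathcal C$. For each $i\in I_k$, answer the query by Lemma 4.7, with

$$(\xi,\pi)=(C_iw_{k-1},-K_iw_{k-1}),\qquad(a,b)=(C_iu_k,K_iu_k).$$

When the method has returned its output, choose $u_{N+1}$ as in (4.9), with $\hat x_i$ included in $F_i$ and with $Eu_{N+1}\perp E(\hat w-w_N)$. Put $w=w_{N+1}$. Then

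$$\|w\|\le R,\qquad\|E(\hat w-w)\|^2\ge e_{N+1}. \tag{4.10}$$

*The final margins.* Fix $i\in\mathcal I$. Let $m_k$ be the margin of its record after round $k$ at $(C_iw_k,-K_iw_k)$, and put $\mu_k=m_k-\sum_{j>k}S_i(u_j)$. Let $\tau_k,t_k$ be the numbers supplied by Lemma 4.7, with $\tau_k=0$ if $i\notin I_k$. By (4.8) and (3.3),

$$\mu_k\ge(1-\tau_k)\mu_{k-1}+\tau_k\rho_k^i(t_k).$$

Set $\lambda_k=\tau_k\prod_{k<j\le N}(1-\tau_j)$. Since $\tau_k=1$ at the first query of index $i$, we have $\Lambda_N=1$ and $\lambda_k=\tau_k\Lambda_k$. These parameters are therefore admissible, and

$$\mu_N\ge\sum_k\lambda_k\rho_k^i(t_k)\ge d_i\ge0 .$$

By (3.3), $\mu_N$ is the margin of the final record at $(x_*,p_*)=(C_iw,-K_iw)$.

*The operators.* For type M, the record together with $(x_*,p_*)$ is monotone. Let $B_i$ be a maximal monotone extension.

For type C, put $g_*=\max_l\{g_l+\langle p_l,x_*-x_l\rangle\}$. Then

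$$g_l\ge g_*+\langle p_*,x_l-x_*\rangle+d_i\quad\text{for all }l, \tag{4.11}$$

so adding $(x_*,p_*,g_*)$ gives a record. Let $g_i$ be the polyhedral function whose epigraph is the convex hull of the upward rays from the points $(x_l,g_l)$ and $(x_*,g_*)$. The affine function of each entry minorizes $g_i$. Hence $g_i$ has all the recorded values and subgradients.

The vector $C_iu_{N+1}$ is orthogonal to $\hat x_i$ and to every $x_l$, but not to $x_*$. So $x_*$ has weight zero in any convex combination of these points that equals $\hat x_i$. By (4.11), $\Delta_i(\hat x_i)\ge d_i$.

For $i\notin\mathcal I$, take the constant operator $B_i\equiv-K_iw$. The resulting family produces all the answers given, and $w$ solves (1.1). By (4.10) and (4.7), the error is at least $(1-\delta)v_NR^2$. Let $\delta\to0$. □

**Corollary 4.9** *Let Assumption 4.1 hold.*

(a) *For every index of type M, and every index with $\Gamma_i=(0,\infty)$, the inertial terms in (4.5) can be dispensed with.*

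(b) *If $\Gamma_i=(0,\infty)$ and $\omega_i=0$, then $\mathcal E_N$ does not depend on the type of $i$.*

*Proof* In these cases (4.1) holds with $\gamma_k^i=t_k^i$, and (4.5) reduces to $x_i=J_{\gamma B_i}y_i$. In (b), both types have the same admissible weights and effective steps. □

**Remark 4.10** Suppose that $\Gamma_i=[\gamma_-,\gamma_+]\cap(0,\infty)$. In (4.2), replace $\lambda/t$ and $\lambda t$ by variables $\alpha,\beta\ge0$ with $\alpha\beta\ge\lambda^2$. Replace (4.1) by $\gamma_-\alpha\le\ell$ and $\beta\le\gamma_+\ell$, where $\ell=\lambda$ for type M and $\ell=\Lambda$ for type C. The last constraint is omitted if $\gamma_+=\infty$.

For $\lambda>0$, any $t\in[\lambda/\alpha,\beta/\lambda]$ recovers the original conditions. All constraints are now linear operator inequalities. For scalar coefficients, $v_N$ is thus the value of a semidefinite program with $O(\sum_k|I_k|)$ variables.

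**Remark 4.11** The lower bound extends to large finite grids. The proof only needs each $\phi_k$ to be attained subject to at most $r$ homogeneous linear conditions, where $r$ depends on $N$ and $|\mathcal I|$ alone.

Suppose that $X=\ell^2(\mathbb Z^2)$ and that the operators $C_i,K_i,E^*E$ are convolutions with finite stencils. In Lemma 3.3 with $Z=X$, the $v_j$ can be taken finitely supported and far apart. So $\phi_k=\Phi(v)$ for a finitely supported $v$. Every combination of $r+1$ distant translates of $v$, with a unit coefficient vector, has the same value of $\Phi$. One such combination meets the $r$ conditions.

For fixed $N$ and $\delta$, the lower bound $(1-\delta)v_NR^2$ therefore holds on all sufficiently large square grids, with zero or periodic boundary conditions.

## 5 Applications

We first consider

$$0\in Aw+Bw,\qquad\|w\|\le R, \tag{5.1}$$

where $A$ is a known bounded monotone linear operator that is not a multiple of $I$. There is one index, with $C=I$, $K=A$ and $\omega=0$, and $B$ is evaluated $N$ times. In Corollaries 5.1–5.3 we impose Assumption 4.1(b). It holds, for instance, when $A$ and $E$ are convolutions on $\ell^2(\mathbb Z^2)$.

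**Corollary 5.1** *Let $\Lambda_N^*$ be the supremum of $\Lambda_N$ over admissible parameters such that*

$$\frac{\lambda_k}{4t_k}\|u-t_kAu\|^2\le\|u\|^2+\Lambda_{k-1}\langle Au,u\rangle\qquad(u\in X,\ k\le N). \tag{5.2}$$

*Then*

$$\mathcal E_N=R^2\sup_{u\ne0}\frac{\|Eu\|^2}{\|u\|^2+\Lambda_N^*\langle Au,u\rangle}.$$

*Proof* Testing (5.2) with a vector $u$ for which $u$ and $Au$ are linearly independent shows that $\Lambda_N^*<\infty$. Now divide (4.3) and (4.4) by $\nu$ and apply Theorem 4.8. □

In particular, the best parameters do not depend on $E$.

**Corollary 5.2** *Suppose that $\|Au\|^2\le L\langle Au,u\rangle$ for all $u$, and that $0$ and $L$ are approximate eigenvalues of $A$. Measure the error by $\langle A(\hat w-w),\hat w-w\rangle$. Then $\mathcal E_N/(LR^2)$ is given by the table in Section 1, and each value is attained.*

*Proof* By Corollary 5.1, $\mathcal E_N=LR^2/(1+L\Lambda_N^*)$. Testing (5.2) at the approximate eigenvalue $0$ gives $\lambda_k\le4t_k$. Conversely, the hypothesis on $A$ shows that (5.2) holds whenever

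$$\lambda_k=4t_k,\qquad Lt_k^2-2t_k\le\Lambda_{k-1}. \tag{5.3}$$

*Largest step $\gamma\le2/L$, type M.* Here $\lambda_k\le4\gamma$, and $t_k=\gamma$ satisfies (5.3). So $\Lambda_N^*=4\gamma N$.

*Largest step $\gamma\le2/L$, type C.* By (4.1), $\lambda_k^2\le4t_k\lambda_k\le4\gamma\Lambda_k$. Since $\theta_k^2-\theta_k=\theta_{k-1}^2$, induction gives $\Lambda_k\le4\gamma\theta_k^2$. Equality holds for the admissible choice $t_k=\gamma\theta_k$, $\lambda_k=4\gamma\theta_k$. It satisfies (5.3) because $Lt_k^2-2t_k\le2\gamma\theta_{k-1}^2$.

*Unrestricted steps.* Put $P_k=\sqrt{1+L\Lambda_k}$. For $\lambda_k>0$, let $c=\sqrt{\lambda_k/(4t_k)}\le1$. Testing (5.2) at $L$ gives

$$P_{k-1}\ge\frac{L\lambda_k}{4c}-c\ge\frac{L\lambda_k}4-1 .$$

Hence $P_k\le P_{k-1}+2$, and $P_N\le2N+1$. Equality holds for $t_k=2k/L$ and $\lambda_k=8k/L$, which satisfy (5.3). □

With $A_s=(A+A^*)/2$, the optimal method for unrestricted steps is

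$$\begin{cases}x_k=J_{t_kB}(z_{k-1}-t_kAz_{k-1}),\qquad t_k=2k/L,\\[1mm] z_k=z_{k-1}-2\Big(I+\dfrac{4k(k+1)}LA_s\Big)^{-1}(I+t_kA^*)(z_{k-1}-x_k).\end{cases} \tag{5.4}$$

It does not depend on $N$. Its guarantee needs only $\|Au\|^2\le L\langle Au,u\rangle$ and holds in every dimension.

The type C calculation also applies to $C=I$, $K=E=0$, $\omega=1$ and $\Gamma=\{\gamma\}$. It then gives $R^2/(4\gamma\theta_N^2)$ for $g(\hat x)-\min g$, which is the exact proximal bound of Güler (1992) and Jang et al. (2023).

**Corollary 5.3** *Let $\Gamma=(0,\infty)$, $E=I$ and $\mu=\inf_{\|u\|=1}\langle Au,u\rangle>0$. Put*

$$\rho=\inf_{t>0}\|(I-tA)(I+tA)^{-1}\|,$$

*the best Peaceman–Rachford contraction factor. For both types of $B$,*

$$\mathcal E_N\ge\rho^{2N}R^2\quad(N\ge1),\qquad\lim_{N\to\infty}\mathcal E_N^{1/(2N)}=\rho .$$

*If $A$ is self-adjoint, $L=\|A\|$ and $\tanh h=\sqrt{\mu/L}$, then*

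$$\sqrt{\mathcal E_N}=\frac{R\cosh h}{\cosh((2N+1)h)} .$$

*Proof* Here $\mathcal E_N=R^2/(1+\mu\Lambda_N^*)$. With $t=t_k$, condition (5.2) reads

$$\Lambda_k\|u-tAu\|^2\le\Lambda_{k-1}\|u+tAu\|^2+4t\|u\|^2 .$$

Since $4t\mu\|u\|^2\le\|u+tAu\|^2-\|u-tAu\|^2$, this implies $\rho^2(1+\mu\Lambda_k)\le1+\mu\Lambda_{k-1}$. The lower bound follows.

Conversely, fix $t$ and let $\rho_t\in(0,1)$ be the corresponding norm. A small $\Lambda_1>0$ is feasible, and so is $\Lambda_k=\Lambda_{k-1}/\rho_t^2$ thereafter. This gives the limit.

For self-adjoint $A$, concavity in the spectral variable reduces (5.2) to the two values $s=\mu,L$. Put $P_k(s)=\sqrt{1+s\Lambda_k}$ and $c=\sqrt{\lambda_k/(4t_k)}$. For $\lambda_k>0$, the condition at $s$ is $|c-s\lambda_k/(4c)|\le P_{k-1}(s)$, that is,

$$P_k(s)-P_{k-1}(s)\le2c\le P_k(s)+P_{k-1}(s).$$

A common $c$ exists exactly when $P_k(L)-P_k(\mu)\le P_{k-1}(L)+P_{k-1}(\mu)$.

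We can write $P_k(\mu)=\cosh\sigma_k/\cosh h$ and $P_k(L)=\sinh\sigma_k/\sinh h$, with $\sigma_0=h$. The last inequality becomes $\sinh(\sigma_k-h)\le\sinh(\sigma_{k-1}+h)$. The largest possible $\sigma_N$ is therefore $(2N+1)h$. □

In our last application both operators are unknown.

**Corollary 5.4** *Let $H$ be infinite-dimensional and $0<\mu<1$. Consider $0\in\nabla f(x_*)+Bx_*$ with $\|x_*\|\le R$, where $f$ is $\mu$-strongly convex with $1$-Lipschitz gradient and $B$ is maximal monotone. Among deterministic methods that, $N$ times, evaluate $(f,\nabla f)$ and then a resolvent of $B$ with any step size, the minimax value of $\|\hat x-x_*\|^2$ is $R^2/(1+\mu a_N)$, where*

$$a_0=0,\qquad\sqrt{a_k}=\frac{\sqrt{1+a_{k-1}}+\sqrt{1+\mu a_{k-1}}}{1-\mu}.$$

*Proof* Put $\gamma=1/(1-\mu)$. The functions $f-\frac\mu2\|\cdot\|^2$ are exactly the Moreau envelopes, with parameter $\gamma$, of proper lower semicontinuous convex functions. So $f$ corresponds to an index of type C with $\Gamma=\{\gamma\}$. Consecutive terms $a,a'$ of the recursion satisfy

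$$(1-\mu)a'-a=2\sqrt{a'(1+\mu a)}. \tag{5.5}$$

*Lower bound.* Take $B=0$, which gives $C=\gamma I$ and $K=\mu I$. Normalize $\nu=1$, and put $a=\gamma\Lambda_{k-1}$ and $a'=\gamma\Lambda_k$. Then $Q_k(u)=(1+\mu a')\|u\|^2$. If $\lambda_k>0$, conditions (4.4) and (4.1) give

$$\sqrt{\lambda_k/(4t)}\,(\gamma-\mu t)\le\sqrt{1+\mu a},\qquad t\le\gamma a'/(a'-a).$$

The left side of the first inequality decreases in $t$, so (5.5) holds with $\le$. Hence $\gamma\Lambda_N\le a_N$, and Theorem 4.8 yields the lower bound, first proved by Drori and Taylor (2022).

*Upper bound.* Let $X=H\times H$, with solution $w=(x_*,\nabla f(x_*))$. For $u=(x,v)$, put

$$C_1u=\gamma(x-v),\quad K_1u=\mu x-v,\qquad C_2u=x,\quad K_2u=v,$$

and use the initial form $\|x\|^2$. Every later form is

$$Q(u)=(1+\mu a)\|x\|^2+a\|v\|^2+\chi\langle x,v\rangle,\qquad a=\gamma\Lambda^1,\quad\chi=\Lambda^2-(1+\mu)a .$$

These forms have scalar coefficients, and hence closed range.

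For a gradient step from $a$ to the next term $a'$, take $t=\gamma a'/(a'-a)$, which is admissible. By (5.5), the left side of (4.4) is

$$(1+\mu a)\|x\|^2+\frac{a^2}{4a'}\|v\|^2+\chi_a\langle x,v\rangle,\qquad\chi_a=a\sqrt{(1+\mu a)/a'} .$$

Thus (4.4) holds if $\chi=\chi_a$ before the step, which is true initially. The step lowers $\chi$ by $(1+\mu)(a'-a)$. By (5.5) this makes $\chi$ negative, and by (4.2) the form stays nonnegative.

For the following resolvent step, take $t=\sqrt{a'/(1+\mu a')}$. Then

$$Q(u)=c_-\|x-tv\|^2+c_+\|x+tv\|^2,\qquad c_\pm=\frac{1+\mu a'}2\pm\frac\chi{4t}\ge0 .$$

A weight $\lambda$ transfers $\lambda/(4t)$ from $c_-$ to $c_+$. So (4.4) allows $\chi$ to be raised to any value up to $2\sqrt{a'(1+\mu a')}$. Raise it to $\chi_{a'}$, or to $0$ in the last step. Lemma 4.5 then gives $(1+\mu a_N)\|\hat x-x_*\|^2\le\|x_*\|^2$ for the first component $\hat x$ of the final iterate. □

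## 6 Examples

We evaluate the formulas for the linear operators in the two experiments of Izuchukwu et al. (2023). The lower bounds are worst cases over $B$ and say nothing about one particular constraint or regularizer.

**Example 6.1** (Complementarity problem.) The matrix in their Example 6.1 is the compression, to an $m\times m$ grid, of a convolution with symbol

$$a=r_1+r_2+2\mathrm i\beta\sin\xi_2,\qquad r_1=2+2\cos\xi_1,\quad r_2=2-2\cos\xi_2,\quad\beta=\frac{50}{m+1}.$$

We have $(\operatorname{Im}a)^2=\beta^2r_2(4-r_2)$. Moreover,

$$(r_1+r_2)(8-r_1-r_2)\ge2r_2(4-r_2),$$

since the left side is concave in $r_1$ and the inequality holds at $r_1=0$ and $r_1=4$. Hence $|a|^2\le8\operatorname{Re}a$ when $\beta^2\le2$. This includes their grids $m=40,50,60$.

The resulting operator inequality passes to compressions. For every maximal monotone $B$ for which a solution $w$ exists, method (5.4) with $L=8$ therefore gives

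$$\langle A(z_N-w),z_N-w\rangle\le\frac{8\|w\|^2}{(2N+1)^2}.$$

The symbol takes the values $0$ and $8$. So this bound is exactly optimal on the lattice. By Remark 4.11, it is asymptotically optimal on growing grids when $\beta$ and $N$ are held fixed.

**Example 6.2** (Image restoration problem.) Let $D$ be convolution on $\ell^2(\mathbb Z^2)$ with the normalized $9\times9$ Gaussian kernel of standard deviation $4$. Consider $0\in D^*(Dw-b)+Bw$.

The symbol of $D$ is real, has maximum modulus $1$, is positive at the origin and is negative at $(\pi/3,0)$. So it has a zero, and Corollary 5.2 applies to $A=D^*D$ with $L=1$. The least number of resolvents that guarantees $\|D(\hat w-w)\|\le10^{-3}R$ is as follows.

| Step sizes | $B$ maximal monotone | $B$ a subdifferential |
|---|---|---|
| fixed, $\gamma=2$ | $125\,000$ | about $700$ |
| unrestricted | $500$ | $500$ |

No deterministic choice of inertial or relaxation parameters in (2.1) can lower any entry.

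For convex regularizers, the objective bound of OptISTA (Jang et al. 2023) implies $\|D(\hat w-w)\|^2\le2R^2/(N+1)^2$. The bound for (5.4) is asymptotically eight times smaller and holds for all maximal monotone $B$. The price is one linear solve with $I+\Lambda_kD^*D$ per step, as in Douglas–Rachford splitting.

## 7 Final remarks

Under Assumption 4.1, a single system of inequalities, (4.1)–(4.3), determines both the best deterministic splitting method and the hardest instances for any prescribed schedule. Adaptive step sizes, function values and nonlinear processing of past answers do not improve the worst case. Inertia enters only through the interval $[\gamma\lambda/\Lambda,\ \gamma\Lambda/\lambda]$ of effective step sizes available for a subdifferential.

The theorem does not cover randomized methods, adaptively chosen schedules, fixed point residuals, or the composite objective at a single point. For linear data with a discrete part, such as compact blurs, the upper bound remains valid but need not be optimal.
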